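# Time Well Spent: Approximately Optimal Delegations in Temporal Liquid Democracy on Fixed Trust Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markakis and Papasotiropoulos added a deliberation phase to Liquid Democracy and showed that maximizing utility with a time-conscious and confluent delegation rule is NP-hard. We keep both axioms, polynomial running time and every vote, and ask how much utility must be given up. We assume retrospective trust and casting voters who declare themselves in the first round. The $n$ delegating voters may change their scores arbitrarily over any number of rounds, and our rules are randomized.

If voters may recall and reinstate approvals but never go beyond their first-round lists, and the last round leaves nobody stranded, we obtain an $O(\log n)$-approximation. If the approvals form a fixed undirected network, the ratio improves to $O(\sqrt{\log n})$, and to $O((\log n)^{1/\kappa})$ when that network is $\kappa$-connected for a fixed $\kappa\ge3$. The exponents for undirected networks are all optimal unless NP has randomized quasi-polynomial algorithms. For $\kappa\ge3$ we also determine the worst-case price of confluence, up to a factor $O((\log\log n)^{1/\kappa})$.

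## 1 Introduction

In Liquid Democracy (LD), a voter may pass her ballot to someone she trusts, and she may reconsider that choice until the election. The developers of LiquidFeedback have argued that analyses of a single snapshot miss the second feature [2]. Markakis and Papasotiropoulos [1] responded with a model in which voters approve and score potential representatives in each of $L$ rounds. A delegation rule may draw on the whole history, subject to two axioms.

**Time-Consciousness.** An approval given in round $t$ covers only choices that the representative made in round $t$ or earlier. Under *retrospective trust*, it covers all such choices.

**Confluence.** Every voter takes one action, which applies to her own ballot and to all ballots she receives.

Together, the axioms create a conflict. A voter who waits for the round she likes best becomes unavailable to those who want to delegate earlier. The main result of [1] is that resolving this conflict optimally is NP-hard, even when only the scores of the usable approvals change over time. The positive results there give up one axiom or polynomial time. This leaves open whether an efficient rule with both axioms can make good use of the deliberation phase.

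### 1.1 Contribution

We show that it can when the trust network is known from the start. Throughout, trust is retrospective and casting voters declare themselves in round 1. Our rules are randomized, run in polynomial time, and always return a time-conscious and confluent outcome that represents every delegating voter. Their guarantees do not depend on $L$ or on the scores.

| Approvals | Ratio achieved | Ratio ruled out |
|---|---|---|
| Directed, within the first-round lists, nobody stranded in the last round | $O(\log n)$ | $(\log n)^{1/2-\eta}$ |
| Fixed undirected network | $O(\sqrt{\log n})$ | $(\log n)^{1/2-\eta}$ |
| Fixed undirected $\kappa$-connected network, fixed $\kappa\ge3$ | $O((\log n)^{1/\kappa})$ | $(\log n)^{1/\kappa-\eta}$ |

The last column holds for every $\eta>0$, unless NP has randomized quasi-polynomial algorithms. In comparison, the best single snapshot can lose a factor $n/2$ on a cycle.

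The guarantee in the last row holds even against giving every voter her favourite option. It therefore bounds the utility lost by insisting on confluence, and we give a nearly matching example. For directed networks we do not determine the exponent: it lies between $1/2$ and $1$.

### 1.2 Related Work

The model of [1] extends the ranked delegations of Brill et al. [3], and confluence is also central to Gölz et al. [4]. With one round, Edmonds' algorithm [5] is optimal. On a fixed network, running it on every round gives ratio $L$. We know of no earlier guarantee for the temporal objective beyond such immediate ones.

Time-respecting spanning trees go back to Kempe, Kleinberg and Kumar [6]. Huang, Fu and Liu [7] and Axiotis and Fotakis [8] relate the minimum-cost version to Directed Steiner Tree, and [8] solves it on graphs of bounded treewidth. Ratios for cost do not transfer to utility.

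Our methods are closest to work on trees with many leaves. We use a structure theorem of Daligault and Thomassé [10], and one counting argument is in the spirit of Kleitman and West [9]. Gandhi et al. [11] give an $O(\log n)$-approximation for maximizing the leaf weight of a subtree. In our problem the internal vertices may carry almost all the utility, provided that their rounds are suitably ordered. Random vertex deletion in highly connected graphs is studied in [12].

We also borrow rake-and-compress [13], the decomposition into triconnected components [14], the conflict graph of a PCP [15], and the idea of amplifying a gap by recursive composition [18].

## 2 Temporal Liquid Democracy Elections

We use the model of [1] under retrospective trust. Abstaining voters cannot appear in a confluent outcome and are removed. Since casting voters declare themselves in round 1, we merge them into a root $r$, keeping the best score that a voter gives to any of them in each round.

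Let $V$ be the set of the $n\ge2$ delegating voters. For $t\in[L]$, the digraph $G_t$ on $V\cup\{r\}$ has an arc $u\to v$ if $v$ approves $u$ in round $t$. This arc has a positive integer score $w_t(v,u)$. Our arcs point away from the root, opposite to those of [1]. The input lists all rounds, and logarithms are binary.

**Delegation Rules.** A *solution* gives each $v\in V$ a representative $p(v)$ and a round $t(v)$ such that:

- $p(v)\to v$ is an arc of $G_{t(v)}$;
- these arcs form a tree rooted at $r$;
- $t(p(v))\le t(v)$, where $t(r)=1$.

Solutions correspond to the time-conscious and confluent outcomes of [1]. If several delegation paths use one temporal edge at different instants, take the earliest.

> **RESOLVE-DELEGATION**
>
> **Instance:** Digraphs $G_1,\dots,G_L$ with their scores.
>
> **Goal:** Find a solution maximizing $\sum_{v\in V}w_{t(v)}(v,p(v))$.

**Electorate's Satisfaction.** We write $\mathrm{OPT}$ for the optimum, and $\mathrm{OPT}(Y)$ for the optimum when only voters in $Y$ are counted. Clearly $\mathrm{OPT}(Y\cup Y')\le\mathrm{OPT}(Y)+\mathrm{OPT}(Y')$. A rule has *ratio* $\rho$ if its expected utility is always at least $\mathrm{OPT}/\rho$.

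Let $\mathrm{IDEAL}=\sum_v\max_{u,t}w_t(v,u)$. The *price of confluence* of an election is the best utility of a time-conscious, possibly non-confluent, outcome divided by $\mathrm{OPT}$. It is at most $\mathrm{IDEAL}/\mathrm{OPT}$.

**Trust Networks.** We always assume that nobody is stranded in the last round, that is, every voter is reachable from $r$ in $G_L$.

- A profile has *closed lists* if $G_t\subseteq G_1$ for all $t$. Voters may recall, reinstate and rescore approvals freely.
- It has a *fixed network* if all $G_t$ are equal. Scores may still change.
- A network is *undirected* if arcs between delegating voters come in opposite pairs. Scores need not be symmetric.
- An undirected network is *$\kappa$-connected* if deleting fewer than $\kappa$ delegating voters never separates another voter from $r$. Ordinary $\kappa$-vertex-connectivity implies this.

**Pins.** Our rules choose some voters and try to give each of them a prescribed option. To *pin* $v$ to $(u,t)$ is to delete all arcs entering $v$, in all rounds, except $u\to v$ in round $t$. A *journey* is a walk from $r$ along the remaining arcs, in non-decreasing rounds. A vertex is *reached by $t$* if a journey arrives at it in round $t$ or earlier. The root is reached by 1. A pinned voter is *served* if some journey arrives at her.

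**Lemma 1.** *Given pins, one can compute in polynomial time a solution in which every served voter uses her pin.*

*Proof.* Start with the tree $\{r\}$. For $t=1,\dots,L$, attach new voters through remaining arcs of $G_t$ for as long as possible. By induction along a journey, every voter reached by $t$ is attached by round $t$. Finally, attach all other voters in round $L$, using the original $G_L$. ∎

**Example.** Take the undirected cycle $r=v_0,v_1,\dots,v_n,r$ and $L=n$. All scores are 1, except that $v_i$ gives $v_{i-1}$ score $n$ in one round.

If that round is $i$, then $\mathrm{OPT}=n^2$, while any single snapshot yields less than $2n$. If it is $n+1-i$, then at most one voter can obtain score $n$, so $\mathrm{OPT}<2n$ although $\mathrm{IDEAL}=n^2$. A good rule must therefore combine many rounds and attend to their order.

## 3 Approximability of Resolving Delegations

We begin with the negative result. The missing proofs are in the Technical Appendix.

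**Theorem 1.** *Fix $\kappa\ge2$ and $\eta>0$. Unless NP has randomized quasi-polynomial algorithms, no randomized polynomial-time rule has ratio $(\log n)^{1/\kappa-\eta}$ on fixed undirected $\kappa$-connected networks, even with scores at most $n^2$.*

*Proof.* We describe the election here and analyze it in Appendix A.1. Let $U$ be a finite set, $\mathcal E$ a multiset of $m\ge1$ subsets of $U$ of size $\kappa$, and $L\ge2$. The election $\mathcal I(U,\mathcal E,L)$ is built as follows.

- For every $i\in[L]$ and $(e_1,\dots,e_{i-1})\in\mathcal E^{i-1}$, there is a *district* of level $i$, whose voters form a copy of $U$.
- The district of level 1 has $r$ as its only *gate*. For $i>1$, the gates of district $(e_1,\dots,e_{i-1})$ are the copies of the elements of $e_{i-1}$ in district $(e_1,\dots,e_{i-2})$.
- The network joins every voter to the gates of her district.
- All scores are 1, except that a voter of level $i$ gives her gates score $Lm^{L-i}$ in round $L+1-i$.

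Every voter is adjacent to $r$ or to $\kappa$ voters of the preceding level, so the network is $\kappa$-connected. The scores are at most $n^2$. The proof continues in Appendix A.1. ∎

Our first positive result needs no symmetry and allows recalls.

**Theorem 2.** *On profiles with closed lists, RESOLVE-DELEGATION has a randomized polynomial-time rule of ratio $O(\log n)$.*

The rule partitions the electorate into path-like groups, each of which can be optimized exactly. Either many groups can be avoided at once, so that their members are free to wait, or many groups can be merged. Repeating this covers $V$ by $O(\log n)$ sets $Y$, and for each of them we recover a quarter of $\mathrm{OPT}(Y)$.

To beat the logarithm, we must collect utility at many scales in one solution. In an undirected network we do so by pinning an $\varepsilon$-fraction of the voters at every scale. We arrange that a vertex is cut off at a given scale only if $\kappa$ specified vertices are all pinned. Over $\log n$ scales this has probability at most $\varepsilon^\kappa\log n$, which explains the exponent $1/\kappa$.

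**Lemma 2.** *Fix $\kappa\ge3$ and let $\Lambda=100\kappa$. Suppose we are given:*

- *a $\kappa$-vertex-connected graph $H$ on $h$ vertices, an edge $ab$, and $K=V(H)\setminus\{a,b\}$;*
- *weights $\omega\ge0$ on $K$, and a vertex $g(x)\ne x$ for every $x\in K$;*
- *a list $e_1,e_2,\dots$ of edges of $H$, possibly empty or with repetitions;*
- *a number $0<\varepsilon\le1/100$ with $\varepsilon^\kappa\log h\le1/100$.*

*Procedure 1 returns a random set $\Pi\subseteq K$ such that the component $Z$ of $a$ in $H-ab-\Pi$ satisfies:*

1. *$b\in Z$;*
2. *the expected weight of $\{x\in\Pi:g(x)\in Z\}$ is at least $\varepsilon\,\omega(K)/(50\Lambda)$;*
3. *for every $i$, the probability that $e_i$ has no end in $Z$ is at most $2\varepsilon^2\log i$.*

> **Procedure 1.** Choosing the voters to pin.
>
> 1. Sort $K$ as $x_1,x_2,\dots$ by non-increasing weight.
> 2. With probability $1/2$, **return** $\{x_1\}$.
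> 3. Give each $x\in K$ an independent coin that shows heads with probability $\varepsilon$. Set $\Pi:=\emptyset$. Throughout, $Z$ is the component of $a$ in $H-ab-\Pi$.
> 4. **For** each stage $j=0,1,\dots$ with $\Lambda^j<|K|$:
>    - Let $X_j:=\{a,b\}\cup\{x_i:i\le\Lambda^{j+1}\}$.
>    - Let $Y_j$ consist of $a$, $b$ and, for all $i\le\Lambda^j$, the vertices $x_i$, $g(x_i)$ and the ends of $e_i$ (if it exists).
>    - **For** each $x$ in the batch $B_j:=\{x_i:\Lambda^j<i\le\Lambda^{j+1}\}$, in order:
>      - **If** $x\notin Z$ or $x\in Y_j$, skip $x$.
>      - **Else if** $x$ separates another vertex of $(X_j\cup Y_j)\cap Z$ from $a$ in $Z$, *reject* $x$.
>      - **Else** *accept* $x$, and add it to $\Pi$ if its coin shows heads.
> 5. **Return** $\Pi$.

In a well-connected electorate this lemma suffices. Only the first round has to be well connected. Later rounds may contain both recalls and new approvals.

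**Theorem 3.** *Fix $\kappa\ge3$, and suppose that $G_1$ contains a spanning undirected $\kappa$-connected network. A randomized polynomial-time rule achieves expected utility $\Omega(\mathrm{IDEAL}/(\log n)^{1/\kappa})$. Hence the price of confluence is $O((\log n)^{1/\kappa})$. For infinitely many $n$, it is $\Omega((\log n/\log\log n)^{1/\kappa})$ on some fixed undirected $\kappa$-connected network.*

The cycle in Section 2 shows that $\mathrm{IDEAL}$ is too generous a benchmark at lower connectivity. We replace it by a relaxation that enforces the order of rounds only at separators of one or two vertices. Dynamic programming solves the relaxation, and Lemma 2 rounds it inside the 3-connected parts. Property 3 keeps the losses small when those parts are nested.

**Theorem 4.** *On fixed undirected networks, RESOLVE-DELEGATION has a randomized polynomial-time rule of ratio $O(\sqrt{\log n})$.*

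Thus, under the assumption of Theorem 1, the optimal exponent of $\log n$ on fixed undirected $\kappa$-connected networks is $1/\max\{2,\kappa\}$ for every fixed $\kappa\ge1$.

## 4 Conclusions

Under retrospective trust, and when voters keep to their initial lists and the last round strands nobody, an efficient rule can satisfy both axioms at a logarithmic loss in utility. On fixed undirected networks, connectivity determines the best exponent of that logarithm. We have not optimized the constants or the running times.

The main open question is the exponent for directed networks. It would also be useful to handle voters who decide late to cast a ballot, to treat finite trust horizons, and to derandomize the rules.

# Technical Appendix

## A Missing Proofs From Section 3

### A.1 Proof of Theorem 1

**The value of the election.** Put $\Phi=Lm^{L-1}|U|$. The special scores of each level sum to $\Phi$, and $n\le\Phi$. Call $(U,\mathcal E)$ *$(s,q)$-dense* if every $S\subseteq U$ contains at least a fraction $(|S|/|U|-s)_+^\kappa/q^2$ of the members of $\mathcal E$.

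**Lemma 3.** *The election $\mathcal I(U,\mathcal E,L)$ satisfies the following.*

*(a) If $S\subseteq U$ contains no member of $\mathcal E$, then $\mathrm{OPT}\ge L\Phi|S|/|U|$.*

*(b) If $(U,\mathcal E)$ is $(s,q)$-dense with $q\ge1$ and $sL\le1$, then $\mathrm{OPT}\le3q\Phi L^{1-1/\kappa}$.*

*Proof.* (a) Every district has a gate outside the copies of $S$. Let all its voters delegate to that gate. Voters in a copy of $S$ do so in their special round, and the others in round 1.

(b) Fix a solution. Call a voter of level $i$ *paid* if her round is $L+1-i$. Draw $e_1,\dots,e_L$ independently and uniformly from $\mathcal E$. Let $S_i\subseteq U$ be the paid set of district $(e_1,\dots,e_{i-1})$, and let $\sigma_i=|S_i|/|U|$.

Suppose that $e_i\subseteq S_i$. This copy of $e_i$ separates all later districts of the sequence from $r$. Their voters therefore have round at least $L+1-i$, and none is paid. So $e_i\subseteq S_i$ holds for at most one $i$. Since $e_i$ is independent of $S_i$,
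$$\sum_{i=1}^L\mathbb E\,(\sigma_i-s)_+^\kappa\le q^2 .$$
By Hölder's inequality, the utility is at most
$$n+\Phi\sum_i\mathbb E\,\sigma_i\le\Phi\left(1+sL+q^{2/\kappa}L^{1-1/\kappa}\right)\le3q\Phi L^{1-1/\kappa}.\qquad∎$$

**The set system.** A *view* of a PCP verifier is the list of proof positions it reads, together with their bits. We use Håstad's theorem on amortized free bits [16] (see also [17]).

> For every $\gamma>0$ there is a constant $s_0\in(0,1)$ such that SAT has a PCP verifier with logarithmic randomness, constantly many queries, perfect completeness, soundness $s_0$, and at most $s_0^{-\gamma}$ accepting views per random string.

Take a formula of size $\nu$ and a large constant $c$. Repeat the verifier independently $O(\log\log\nu)$ times, so that its soundness becomes $s=\Theta((\log\nu)^{-c})$. It then makes at most $q=O(\log\log\nu)$ queries and has at most $F=\lfloor s^{-\gamma}\rfloor$ accepting views per string.

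If some string has no accepting view, the formula is unsatisfiable. Otherwise, repeat views so that every string has exactly $F$. Let $U$ consist of all these views, over all strings. By duplicating all strings equally, we may assume $s|U|\ge\kappa$.

Let $n_p$ be the number of views that read position $p$, and let $N=\sum_pn_p\le q|U|$. For every $p$, join each two views that disagree at $p$ by $\lceil N/n_p\rceil$ parallel edges. There are at most $\sum_p(n_p^2/4)(2N/n_p)\le N^2$ edges. If there are none, the formula is satisfiable. Otherwise, form $\mathcal E$ by extending each edge by $\kappa-2$ further elements of $U$ in all possible ways.

If the formula is satisfiable, choose for every string one view that agrees with a correct proof. The resulting set has density $1/F\ge s^\gamma$ and contains no member of $\mathcal E$.

Suppose that it is unsatisfiable, and let $S\subseteq U$ have density $\sigma>s$. Define a proof by taking the majority bit among the views of $S$ at each position. Let $\beta_p$ be the size of the minority at $p$. At most $s|U|$ views agree with this proof everywhere, so $\sum_p\beta_p\ge(\sigma-s)|U|$. By Cauchy–Schwarz, the number of edges inside $S$ is at least
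$$\sum_p\frac N{n_p}\beta_p^2\ge\Big(\sum_p\beta_p\Big)^2 .$$
Hence $S$ contains a fraction at least $(\sigma-s)^2/q^2$ of the edges. A random extension of such an edge stays in $S$ with probability at least $((|S|-\kappa)/|U|)^{\kappa-2}\ge(\sigma-s)^{\kappa-2}$. Thus $(U,\mathcal E)$ is $(s,q)$-dense.

**The gap.** Set $L=\lfloor1/s\rfloor$. The two bounds of Lemma 3 differ by a factor of at least
$$\frac{s^\gamma L^{1/\kappa}}{3q}=\Omega\!\left(\frac{L^{1/\kappa-\gamma}}{\log L}\right).$$
Both $|U|$ and $m$ are $2^{O(\log\nu\log\log\nu)}$. So $\log n=O(L^{1+2/c})$, and the election is built in time quasi-polynomial in $\nu$.

We may assume $\eta<1/\kappa$. For small $\gamma$, large $c$ and large $\nu$, the gap exceeds $2\rho$, where $\rho=(\log n)^{1/\kappa-\eta}$. A rule of ratio $\rho$ returns at least $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2\rho)$. Running it $O(\rho)$ times decides satisfiability with bounded error. ∎

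### A.2 Proof of Theorem 2

Write $G=G_1$. In every rooted digraph below, all vertices are reachable from the root. A vertex $x$ *dominates* $y$ if every path from the root to $y$ contains $x$. This is the ancestor relation of the *dominator tree*. We use two known results.

> **Many leaves [10].** The maximum number $\ell$ of leaves of a spanning out-tree has a polynomial-time constant-factor approximation. If no non-root vertex dominates another vertex, then all but $O(\ell)$ vertices have exactly two in-neighbours and an arc to each of them.
>
> **Independent trees [19].** One can find in polynomial time two spanning out-trees whose paths to any vertex $v$ share only dominators of $v$.

**Strings.** For $X\subseteq V$, let $G\langle X\rangle$ be the digraph on $X\cup\{r\}$ that has an arc $x\to y$ whenever $G$ has an $x$–$y$ path with no inner vertex in $X\cup\{r\}$. The arc is *live* if $y$ does not dominate $x$ in $G$. All arcs of a simple path from $r$ are live.

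A set $S\subseteq X$ is a *string* if it can be partitioned into directed paths $P_1,\dots,P_k$ of $G\langle X\rangle$, called *blocks*, such that:

- the last vertex of each block has an arc to the first vertex of each adjacent block;
- apart from these arcs and the arcs of the blocks, every live arc ending in $S$ ends at the first vertex of $P_1$ or of $P_k$.

The first vertices of $P_1$ and $P_k$ are the *entries*. Each entry reaches all of $S$ inside $S$. Singletons are strings.

A string $S$ remains a string when vertices outside it are removed from $X$. Indeed, a live arc $x\to y$ of the new digraph comes from a path of the old one. The last arc of that path is live, since its tail can be reached through $x$ without visiting $y$. If $y\in S$ is not an entry, this tail lies in $S$ and so equals $x$.

A *layer* consists of disjoint sets $M_1,\dots,M_s\subseteq X$, each a union of at most six strings, and subsets $Y_i\subseteq M_i$. We require every $x\in X$ to have a path from $r$ in $G\langle X\rangle$ that avoids all $Y_i$ with $x\notin M_i$. The layer *covers* $Y=\bigcup_iY_i$.

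**Lemma 4.** *Given a layer, one can compute in polynomial time a random solution of expected utility at least $\mathrm{OPT}(Y)/4$.*

*Proof.* A *local plan* for $M_i$ gives every $x\in M_i$ three things:

- a parent, through a live arc, so that no cycle arises in $M_i$;
- a round $t_x$;
- a path of $G$ from the parent to $x$ with no inner vertex in $X\cup\{r\}$.

The arcs of this path are used in non-decreasing rounds in which they are present. It starts no earlier than the parent's round and ends in round $t_x$. Parents outside $M_i$ count as having round 1. The *value* of the plan is the total score of the last arcs of the paths to $Y_i$.

Every solution induces local plans, by taking nearest ancestors in $X\cup\{r\}$. This uses $G_t\subseteq G$. So the optimal local values sum to at least $\mathrm{OPT}(Y)$.

We can compute these plans. In a string, only the first vertices of blocks have a choice of parent. Two adjacent blocks cannot choose each other, so a prefix of the inner blocks chooses the left neighbour and the rest choose the right one. Together with the parents of the entries, this gives $O(n^3)$ choices per string, hence polynomially many for $M_i$. For each choice, dynamic programming on the resulting forest finds the best rounds. The best connecting path for two given rounds is found by temporal reachability.

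Activate each $i$ independently with probability $1/2$. If $i$ is active, pin each voter of $Y_i$ to her last arc in the optimal local plan. For $y\in Y_i$, follow parents to the first vertex $z\notin M_i$. With probability at least $1/4$, index $i$ is active and $z$ lies in no active set $M_j$. Then $z$ is reached in round 1 without meeting a pin, and the local plan extends this journey to $y$. Apply Lemma 1. ∎

**Channels.** Let $Q$ be a rooted digraph with $N$ non-root vertices. Delete every arc whose head dominates its tail. This changes neither the dominators nor the spanning out-trees. Fix independent trees $T_1,T_2$, and call a vertex *plain* if it has exactly one child in each.

Partition the non-root vertices into *chains*. These are the maximal paths of the dominator tree in which every vertex after the first is the only child of its predecessor. Such a vertex has just one entering arc, from that predecessor. A chain ends at a leaf of the dominator tree or at a *fork*, a vertex with at least two children there.

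A *channel* $(A,M,B)$ consists of plain vertices and has one of two forms.

- *One-way:* $A$, the two vertices of $M$, and $B$ are four consecutive vertices of a chain.
- *Two-way:* $A,P,P',B$ are distinct chains of at most three vertices that end at leaves, and $M=P\cup P'$. All arcs entering $M$ come from $A\cup B$. One of $T_1,T_2$ traverses the chains consecutively in the order $A,P,P',B$, and the other in the order $B,P',P,A$.

**Lemma 5.** *For an absolute constant $\delta>0$, one can find in polynomial time either a spanning out-tree of $Q$ with at least $\delta N$ leaves, or at least $\delta N$ vertex-disjoint channels.*

*Proof.* Let $\ell$ be the maximum number of leaves. By the approximation in [10], we may assume that $\ell/N$ is below any desired constant. At most $4\ell$ vertices are not plain.

A fork has arcs to at least two of its children in the dominator tree, since otherwise one child would dominate the others. It is the parent of these children in a breadth-first search tree. So there are at most $\ell$ forks.

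Contract every chain, obtaining $Q'$. Only chains ending at forks dominate other chains. Give each of them a twin with the same in- and out-neighbours. Now no non-root vertex dominates another one. Every spanning out-tree has at most $3\ell$ leaves, because its leaves without twins can simultaneously be leaves in $Q'$.

By [10], all but $O(\ell)$ chains have no twin, exactly two in-neighbours, and an arc to each of them. Call these chains *regular*. The in-neighbours of a regular chain have no twins. Otherwise they would be twins of each other, so in $Q'$ a single chain would dominate the regular one, and the arc back to it would have been deleted.

Join two regular chains if they are in-neighbours of each other. Every component is a path, since a cycle would be unreachable. In a spanning out-tree of $Q'$, a deepest vertex of a component is a leaf or the parent of a chain that is not regular. So there are $O(\ell)$ components.

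The trees $T_1,T_2$ enter a regular chain from different chains, since neither in-neighbour dominates it. No tree enters two adjacent chains from each other. Consequently, the two trees traverse each component in opposite directions.

If at least $N/10$ vertices lie in chains of length at least four, these chains contain at least $N/70-4\ell$ disjoint one-way channels. Otherwise there are at least $0.3N$ shorter chains and at most $N/40$ longer ones. Remove from the components all longer chains and all chains with a vertex that is not plain. At least $0.3N-O(\ell)$ chains remain, in at most $N/40+O(\ell)$ paths. Cutting these paths into groups of four gives $\Omega(N)$ disjoint two-way channels. ∎

**The rule.** Start with $X=V$, partitioned into singletons. Given a partition of $X$ into $N$ strings, obtain $Q$ by contracting the strings in the digraph of live arcs. Then delete arcs as above.

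A path from $r$ in $Q$ lifts to a path in $G\langle X\rangle$ that uses only the same strings and ends at any chosen vertex of the last one. So if $y$ dominates $x$ in $G$, the string of $y$ dominates that of $x$ in $Q$. This gives:

> (∗) If an arc $x\to y$ of $G\langle X\rangle$ joins different vertices of $Q$, then either it gives an arc of $Q$ and $y$ is an entry, or the string of $y$ dominates that of $x$ in $Q$.

Apply Lemma 5. If it returns a tree, its leaf strings form a layer with $Y_i=M_i$. Record this layer and remove those strings from $X$.

If it returns channels, regard $A,M,B$ as subsets of $X$. A *forward route* is a path of $G\langle X\rangle$ from $A$ to $B$ whose interior is nonempty and lies in $M$. For two-way channels, define *backward routes* from $B$ to $A$ in the same way. Let $W$ be the set of vertices of $M$ that lie on all routes. Replace $M$ by $W$ in $X$. We must check two things.

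*Four layers cover the removed vertices.* Fix $T_j$. By Menger's theorem, each channel has two routes in the direction of $T_j$ whose common vertices in $M$ lie on all routes of that direction. Take the first route in every channel, or the second in every channel, and let $Y_i$ be $M_i$ minus the route.

This is a layer. A path of $T_j$ that meets $M_i$ and ends outside it passes through the channel, say from $A_i$ to $B_i$. Its lift can move inside $A_i$ to the start of the route and then follow the route. By (∗), it arrives at an entry of the first string of $B_i$, and can continue from there. The four layers obtained from $j=1,2$ cover every set $M\setminus W$.

*A nonempty $W$ is a string after $M\setminus W$ is removed.* All forward routes visit $W$ in the same order $c_1,\dots,c_p$, and this order is a path of the new digraph. Since no route avoids a vertex of $W$, an arc from $A$ to $W$ ends at $c_1$, and an arc $c_i\to c_j$ has $j\le i+1$.

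In a one-way channel, (∗) shows that every other arc entering $M$ comes from $B$ or from a string dominated by $B$. Any path from $r$ to such a vertex contains a forward route. So the resulting arcs into $W$ are not live. It also follows that $c_j$ dominates $c_i$ for $j<i$, so arcs $c_i\to c_j$ with $j<i$ are not live. Thus $W$ is a string with one block.

In a two-way channel, (∗) shows that all arcs entering $M$ come from $A\cup B$. The backward order of $W$ has the same properties as the forward order, with $B$ in place of $A$. Each of its steps raises the index by one or lowers it. After a downward step it cannot climb past a vertex already visited. It therefore consists of increasing runs $P_k,\dots,P_1$, where $P_1,\dots,P_k$ are consecutive intervals of the forward order.

No arc skips ahead in either order. So an arc between different runs goes from the last vertex of one to the first vertex of an adjacent one. Arcs from outside $W$ end at the first vertex of $P_1$ or $P_k$. Hence each run can only be entered at its first vertex, and its backward arcs are not live. Thus $W$ is a string with blocks $P_1,\dots,P_k$.

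Each channel replaces at least two strings by at most one. In both cases of Lemma 5, we therefore record at most four layers and reduce the number of strings by at least $\delta N$. After $O(\log n)$ iterations $X$ is empty, and the recorded layers cover $V$. Apply Lemma 4 to a uniformly random layer. Subadditivity of $\mathrm{OPT}(\cdot)$ gives ratio $O(\log n)$. ∎

### A.3 Proof of Lemma 2

Suppose first that step 2 returns $\{x_1\}$. The graph $H-x_1$ is 2-connected, so $Z=V(H)\setminus\{x_1\}$. Thus $b\in Z$, every $e_i$ has an end in $Z$, and we collect
$$\omega(x_1)\ge\omega(\{x_1\}\cup B_0)/\Lambda.\tag{1}$$
From now on, condition on the other case. There are at most $\log h$ stages, and initially $Z=V(H)$.

**Losing a vertex.** A vertex is *lost* if it leaves $Z$ without joining $\Pi$. No vertex of $X_j\cup Y_j$ is lost in stage $j$. The sets $Y_j$ increase, so a vertex of $Y_j$ that is in $Z$ at the start of stage $j$ stays there. This proves property 1.

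Suppose that $y$ is lost in stage $j$, and let $C$ be its component in $H-X_j$. During this stage $\Pi\subseteq X_j$. At its start, therefore, $C\subseteq Z$ and every neighbour of $C$ is in $Z\cup\Pi$. These neighbours lie in $X_j$ and are not lost in the stage. Since $y$ is lost, they all end up in $\Pi$.

The set $C$ has at least $\kappa$ neighbours, because $H$ is $\kappa$-connected and $|X_j|\ge\kappa$. It does not depend on the coins. We obtain:

> (†) Losing $y$ in stage $j$ requires heads at $\kappa$ fixed vertices of $X_j$. It has probability at most $\varepsilon^\kappa$.

The ends of $e_i$ belong to $Y_j$ for $j\ge\lceil\log_\Lambda i\rceil$. So $e_1$ keeps both ends in $Z$. For $i\ge2$, failure requires that both ends show heads or that one is lost in an earlier stage. This has probability at most
$$\varepsilon^2+2\varepsilon^\kappa\lceil\log_\Lambda i\rceil\le2\varepsilon^2\log i,$$
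which proves property 3.

**Many vertices are accepted.** Fix a stage $j$ with $\Lambda^{j+1}\le|K|$. Let $A$ and $R$ be the sets of vertices accepted and rejected in it, and let $\lambda=|A|+|Y_j|$. Every vertex of $X_j\cup Y_j$ that is in $Z$ at the start of the stage belongs to $A\cup R\cup Y_j$.

Let $Z^*$ be the graph $Z$ at the end of the stage. It contains $R$. Make $x\in R$ an ancestor of $x'\in R$ if it separates $x'$ from $a$ in $Z^*$. This defines a forest on $R$.

The forest has at most $\lambda$ leaves. When a leaf $x$ was rejected, it separated some witness $y\in X_j\cup Y_j$ from $a$. Separation persists as $Z$ shrinks, so $y\notin R$ and hence $y\in A\cup Y_j$. If two leaves had the same witness, both would separate it from $a$ at the later rejection. One of them would then be an ancestor of the other.

It follows that all but at most $4\lambda$ vertices $x\in R$ have a parent $x^-$, no sibling, and exactly one child $x^+$. For each such $x$, let $W_x$ be its component in $Z^*-\{x^-,x^+\}$. The vertices of $W_x$ are separated from $a$ by $x^-$ but not by $x^+$. Hence $W_x\cap R=\{x\}$. Moreover, for $y\in W_x$, the deepest vertex of $R$ that equals $y$ or separates it from $a$ is $x^-$ or $x$. So each vertex lies in at most two of the sets $W_x$.

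For every $x\in B_j$, fix in advance three paths of $H$ from $x$ to $X_j\setminus\{x\}$ that share only $x$ and have no inner vertex in $X_j$. They exist by Menger's theorem, and none uses $ab$. Call $x$ *damaged* if one of the three endpoints has a coin showing heads.

Suppose that $W_x$ is defined and $x$ is not damaged. One of its three paths avoids $x^-$ and $x^+$, and it also avoids $\Pi$. Its endpoint lies in $W_x\cap(A\cup Y_j)$. There are thus at most $2\lambda$ such vertices $x$. Writing $d$ for the number of damaged vertices, we get
$$|R|\le6\lambda+d.$$

Let $d'$ count the vertices of $B_j$ lost before this stage. Since $|Y_j|\le6\Lambda^j$,
$$(\Lambda-1)\Lambda^j=|B_j|\le\lambda+|R|+d'\le7|A|+42\Lambda^j+d+d'.$$
By (†), $\mathbb E(d+d')\le(3\varepsilon+\varepsilon^\kappa\log h)\Lambda^{j+1}\le0.04\,\Lambda^{j+1}$. As $\Lambda\ge100$, this yields $\mathbb E|A|\ge0.07\,\Lambda^{j+1}$.

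**The weight collected.** Whether $x$ is accepted does not depend on its own coin. Hence $\mathbb E|\Pi\cap B_j|\ge0.07\,\varepsilon\Lambda^{j+1}$.

For $x\in B_j$, consider the event that $x$ shows heads and $g(x)$ is not in the final $Z$. It can occur in three ways.

- The vertex $g(x)$ joins $\Pi$. This contributes at most $\varepsilon^2$.
- It is lost before stage $j$. The coins in (†) then exclude that of $x$, so this contributes at most $\varepsilon^{\kappa+1}\log h$.
- It is lost in stage $j$. This contributes at most $\varepsilon^\kappa$.

It cannot be lost later, because it belongs to every later set $Y_{j'}$. The total is at most $0.03\,\varepsilon$.

In expectation, at least $0.04\,\varepsilon\Lambda^{j+1}$ vertices $x\in\Pi\cap B_j$ therefore have $g(x)\in Z$. Each weighs at least $\omega(B_{j+1})/\Lambda^{j+2}$. Summing over $j$ gives expected weight at least $(0.04\,\varepsilon/\Lambda)\sum_{j\ge1}\omega(B_j)$. Averaging with (1) proves property 2. ∎

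### A.4 Proof of Theorem 3

Take the undirected network formed by all mutual approvals and all arcs from $r$ in $G_1$. It is $\kappa$-connected. Replace $r$ by a clique of $\kappa$ copies, each adjacent to all neighbours of $r$. The resulting graph $H$ is $\kappa$-vertex-connected and has $h=n+\kappa$ vertices.

Let $a,b$ be two of the copies. Give the other copies weight 0 and $g$-value $a$. For a voter $v$, let $(u,t)$ be a favourite option. Let $\omega(v)$ be its score, and let $g(v)=u$, or $g(v)=a$ if $u=r$.

Run Procedure 1 with no listed edges and $\varepsilon=(\log h)^{-1/\kappa}/100$. Pin the voters in $\Pi$ to their favourite options. All of $Z$ is reached in round 1, so every voter $v\in\Pi$ with $g(v)\in Z$ is served. Lemmas 1 and 2 give expected utility $\Omega(\varepsilon\cdot\mathrm{IDEAL})$.

For the lower bound, let $|U|=\kappa L$ and let $\mathcal E$ consist of all $\kappa$-subsets of $U$. This system is $(1/L,1)$-dense, so $\mathcal I(U,\mathcal E,L)$ has $\mathrm{OPT}\le3\Phi L^{1-1/\kappa}$ by Lemma 3. Without confluence, every voter can delegate to a gate in her special round and have her ballot forwarded to $r$ in round 1. This gives utility $L\Phi$. The price of confluence is thus at least $L^{1/\kappa}/3$, while $\log n=\Theta(L\log L)$. ∎

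### A.5 Proof of Theorem 4

Let $\Gamma$ be the network, viewed as a connected undirected graph on $V\cup\{r\}$.

**Decomposition.** We use a rooted form of the decomposition into triconnected components [14]. A *module* is a connected set $C\subseteq V$ with one or two neighbours, called its *poles*. If it has two poles, a *crossing* is a path between them whose interior is nonempty and lies in $C$.

The *top* modules are the components of $\Gamma-r$. Each module $C$ receives a nonempty *core* $K\subseteq C$. The components of $C\setminus K$ are its *children*, which we treat recursively. Since $C$ is connected, every child has a neighbour in $K$. There are three cases.

1. If $C$ has one pole $a$, let $K=\{v_1\}$ for a neighbour $v_1\in C$ of $a$. Put $k=1$ and $v_0=v_2=a$.
2. If $C$ has poles $a,b$ and some vertex of $C$ lies on every crossing, let $K=\{v_1,\dots,v_k\}$ consist of all such vertices, in order from $a$ to $b$. Put $v_0=a$ and $v_{k+1}=b$.
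3. Otherwise, $C$ is *rigid*.

In the first two cases $C$ is a *series* module. The neighbours of each child lie in some $\{v_i,v_{i+1}\}$, and so do the ends of every edge from $K$ to $K$ or to a pole. In case 2, this holds because no crossing skips a core vertex.

For a rigid module with poles $a,b$, start with $K=C$. We maintain that $K$ is nonempty and that every component of $C\setminus K$ has at most two neighbours. This forces $|K|\ge2$, since a single core vertex would lie on every crossing. Let $H$ be the graph on $K\cup\{a,b\}$ with the edges of $\Gamma$, the edge $ab$, and an edge between the neighbours of each component that has two.

If at most two vertices disconnect $H$, remove from $K$ a resulting component that contains neither pole. It merges with the adjacent components of $C\setminus K$ into one component with at most two neighbours. The set $K$ stays nonempty, because both poles had a neighbour in $K$ in $H$. Repeat until $H$ is 3-connected.

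Every voter lies in the core of exactly one module, her *owner*. Within a module, a *link* between two vertices of the core or poles is an edge of $\Gamma$ between them, or a child having them as its poles. In a rigid module, every edge of $H-ab$ has a link.

**Relaxation.** A *plan* gives each module a round $\tau(C)$, and each voter a neighbour $u_v$ and a round $t_v$. For every module $C$ with core $K$, we require:

- **(P1)** For $v\in K$, we have $t_v\ge\tau(C)$, and $u_v$ is not in a child whose only pole is $v$.
- **(P2)** A child $C'$ whose only pole is $v$ has $\tau(C')\ge t_v$.
- **(P3)** If $C$ is rigid, every child $C'$ with two poles has $\tau(C')\ge\tau(C)$.
- **(P4)** If $C$ is a series module, put $s_0=s_{k+1}=\tau(C)$ and $s_i=t_{v_i}$ for $i\in[k]$. There is an index $m\in\{0,\dots,k\}$ such that:
  - for $1\le i\le m$, we have $s_{i-1}\le s_i$, and $u_{v_i}$ is $v_{i-1}$ or lies in a child with poles $v_{i-1},v_i$;
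  - for $m<i\le k$, the same holds with $i+1$ in place of $i-1$.

  Moreover, every child $C'$ with poles $v_i,v_{i+1}$ has $\tau(C')\ge\min\{s_i,s_{i+1}\}$.

In particular, $\tau$ never decreases from a module to a child. The value of a plan is $\sum_vw_{t_v}(v,u_v)$.

Every solution gives a plan of the same value, with $\tau(C)$ the smallest round of a pole of $C$. Conditions (P1)–(P3) hold because every path from $r$ into a module passes through a pole. For (P4), if the representative of $v_i$ is on the side of $v_{i-1}$, then $v_{i-1}$ is an ancestor of $v_i$. The other side is symmetric, and two consecutive core vertices cannot be ancestors of each other.

An optimal plan is found bottom-up, by computing the best value inside $C$ for each $\tau(C)$. Each child takes the earliest permitted round. In a rigid module the core voters are optimized independently. In a series module we try every $m$ and run a dynamic program over the pairs $(i,s_i)$. Fix an optimal plan. Its value is at least $\mathrm{OPT}$.

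**Rounding.** For every rigid module we need a random spanning tree of $H-ab$ that omits each edge with probability at least $1/6$. Doubling the edges of $H$ gives a 6-edge-connected graph. It has three edge-disjoint spanning trees [20], which matroid partition finds in polynomial time. Every edge of $H$ is missing from at least one of them. Choose one uniformly. If it contains $ab$, replace $ab$ by a uniformly random other edge of its fundamental cut. There are at least two such edges, so the bound $1/6$ follows.

> **Procedure 2.** Rounding a plan, with $\varepsilon=1/(100\sqrt{\log(n+2)})$.
>
> 1. In each series module, choose a uniformly random link for every distinct pair $\{v_i,v_{i+1}\}$. In each rigid module, choose a link for every edge of the random tree. The chosen children are *reserved*.
> 2. Flip a fair coin for each module. A module is *selected* if its coin shows heads and it is not a reserved series module. It is *active* if it is selected and no pole of it or of its parent has a selected owner.
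> 3. In each active series module, pin every core voter $v$ to $(u_v,t_v)$.
> 4. In each active rigid module, run Procedure 1 on $H$ with $\kappa=3$, fresh randomness, and the following data.
>    - The weight $\omega(v)$ is $w_{t_v}(v,u_v)$.
>    - If $u_v\in V(H)$, then $g(v)=u_v$. Otherwise $g(v)$ is the other pole of the child containing $u_v$.
>    - The edge $e_i$ joins the poles of the $i$-th largest child. If that child has one pole, $e_i$ is any edge of $H$ at that pole.
>
>    Pin every $v\in\Pi$ with $g(v)\in Z$ to $(u_v,t_v)$.
> 5. **Return** the solution given by Lemma 1.

A series module is reserved with probability at most $5/6$. This is clear if it has one pole or a rigid parent. Otherwise it has a parallel link in its parent. In case 1 this is the edge $av_1$. In case 2, without such a link its core would lie on every crossing of the parent.

Besides its own coin, the activity of a module involves at most three owners: its parent and the owners of the parent's poles. So every module is active with probability at least $\frac16\cdot\frac12\cdot\frac18=\frac1{96}$. The children of an active module are inactive.

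**Paths without pins.** We need three facts.

*(F1) Every module with two poles, except an active series module, has a crossing with unpinned interior.* Use induction from the bottom. In an inactive module, follow the links chosen in step 1, none of which is an active series module. In an active rigid module, follow an $a$–$b$ path in $Z$, using that all children are inactive.

*(F2) If $C$ has a pinned pole, then each pole is joined to each core vertex by a path whose other vertices are unpinned and lie in $C$.* Indeed, $C$ and its children are inactive, so (F1) applies to all links. The links connect the core within $C$. For a rigid module this holds because $H-\{a,b\}$ is connected. Finally, each pole has a link to the core.

*(F3) Let $v$ be pinned, and let $u_v$ equal $z$ or lie in a module with poles $v,z$. If $z$ is reached by $t_v$, then $v$ is served.* In the second case, (F2) shows that the core of that module is reached by $t_v$. If $u_v$ is not in the core, it lies in a child whose poles are $v$ and a core vertex. Repeat the argument there.

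**Which pins are served.** Call $C$ *supplied* if one of its poles is reached by $\tau(C)$. Top modules are supplied.

Let $C$ be supplied and inactive. Then its whole core is reached by $\tau(C)$. If a pole is pinned, this follows from (F2). Otherwise it follows from (F1) and the links of step 1, and in that case all poles are reached by $\tau(C)$ too. So all children of $C$ are supplied.

Now let $C$ be active, and suppose that it is a top module or has a supplied parent. Its parent, if any, is inactive and has no pinned pole. By the previous paragraph, all poles of $C$ are reached by $\tau(C)$.

If $C$ is a series module, (P4) and (F3) show in turn that $v_1,\dots,v_m$ and $v_k,\dots,v_{m+1}$ are served. By (P2) and (P4), all children are supplied.

If $C$ is rigid, (F1) shows that $Z$ is reached by $\tau(C)$. By (P1) and (F3), all pinned core voters are served. The $i$-th largest child is supplied whenever $e_i$ has an end in $Z$. For a child with two poles this is immediate. A single pole $v$ is either pinned and served in round $t_v$, or unpinned and reached by $\tau(C)$ from that end. Then (P2) applies.

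Condition on steps 1 and 2, and fix an active module $C$. We have shown that all pins in its core are served unless the following occurs: at some active rigid proper ancestor, the edge $e_i$ of the child containing $C$ has no end in $Z$.

Let $i_1,i_2,\dots$ be the ranks of those children. A child of rank $i$ contains at most a $1/i$ fraction of its parent, so $i_1i_2\cdots\le n$. By property 3 of Lemma 2, the bad event has probability at most
$$2\varepsilon^2\sum_j\log i_j\le2\varepsilon^2\log n\le\tfrac12 .$$
It is independent of the run of Procedure 1 in $C$ itself.

The pins of an active series module carry the whole plan value of its core. By property 2, those of an active rigid module carry an $\Omega(\varepsilon)$ fraction of it in expectation. Every module is active with probability at least $1/96$, and the cores partition $V$. The expected utility is therefore $\Omega(\varepsilon\cdot\mathrm{OPT})=\Omega(\mathrm{OPT}/\sqrt{\log n})$. ∎
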